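# The Exact Rate of Error Amplification in Fitted Q-Iteration under Action Impact Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Action Impact Regularity (AIR), fitted Q-iteration can learn offline without data coverage assumptions, but its known guarantee still requires approximate Bellman completeness. We determine what happens without completeness, when values are linear in features of the exogenous state and tabular in the endogenous state. The answer is governed by one number $\kappa\ge1$, which depends only on the endogenous dynamics. For realizable problems of horizon $H$, the worst-case sample complexity of the algorithm is $\kappa^{(2+o(1))H}$, and it is polynomial exactly when $\kappa=1$. For discounted problems, $1/\kappa$ is the critical discount factor for convergence. We compute $\kappa$ for switching among $n$ modes. With three modes, the critical discount factor is $4\sqrt3-6\approx0.928$. We also classify the deterministic systems with a waiting action that have $\kappa=1$: an agent that only sells is stable, while one that buys and sells among three positions is not.

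## 1. Introduction

Offline reinforcement learning (RL) builds a policy from logged experience. A standard method is fitted Q-iteration (FQI), which solves one regression problem per time step. Its guarantees usually need two assumptions. The data must cover the states and actions that policies can reach, and the function class must be nearly closed under Bellman backups (Munos & Szepesvári, 2008; Chen & Jiang, 2019). The second assumption is called Bellman completeness. It is much stronger than realizability, which asks only that the class contain the optimal value function.

Liu, Wright, and White (2023) removed the first assumption for MDPs with Action Impact Regularity. In these MDPs, actions barely affect an exogenous variable, such as a price, and a model is available for the remaining endogenous variable, such as a position. Their algorithm, FQI-AIR, pairs each logged exogenous transition with every endogenous state and action. Their analysis keeps the second assumption. We ask for which endogenous systems it can be dropped, and what dropping it costs for the others.

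There is reason to hope that it costs nothing. Suppose we regress on features of the exogenous state, with separate weights for each endogenous state and action. The exogenous part is then on-policy regression, which does not expand mean-square errors. The endogenous part is tabular dynamic programming, which does not expand maximum errors. For optimal stopping, the combination is known to be stable (Tsitsiklis & Van Roy, 1999, 2001).

A small example shows that the two parts can conflict. A machine has three modes. The exogenous state $x$ is a uniformly random ordering of $(4,-3,-1)$, fixed for the episode, and the features are a constant and the coordinates of $x$. The rewards make the machine leave the mode labelled $-1$ for the mode labelled $-3$, and otherwise stay. Suppose the error in the three continuation values is a small multiple of $x$. A backup turns $(4,-3,-1)$ into $(4,-3,-3)$. By symmetry, the regression then returns a common offset plus the old error times
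$$\frac{(4,-3,-1)\cdot(4,-3,-3)}{\|(4,-3,-1)\|^2}=\frac{14}{13}.$$
So the error grows at every step, although the actions have no impact at all on $x$.

In this paper, we define the *amplification radius* $\kappa$ of an endogenous system and prove that it is the exact worst-case rate of such growth. We bound the loss of FQI-AIR by $\mathrm{poly}(H)\,\kappa^H$ times the approximation and sampling errors, plus the AIR term of Liu et al. The bound holds for all features, rewards and data collection policies. Conversely, for any $1<\lambda<\kappa$, we construct realizable problems on which $\lambda^{2H}$ trajectories are not enough. The same number gives the sharp threshold for convergence in discounted problems.

We then evaluate $\kappa$. For three modes it is $\frac12+\frac1{\sqrt3}\approx1.0774$, so the factor $14/13\approx1.0769$ above is nearly the worst possible. Over all systems with $A$ actions, its supremum is $\sqrt A$. For deterministic systems in which the agent can wait, the transition graph decides whether $\kappa=1$.

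Our lower bounds concern FQI-AIR and not every offline algorithm. They are also worst-case over rewards and features. In return, the criterion uses only the endogenous model, which is known before any data is collected.

## 2. Problem Formulation

A state is a pair $(x,y)\in\mathcal X\times\mathcal Y$. The exogenous space $\mathcal X$ is finite but arbitrarily large. The endogenous space $\mathcal Y$ has $n$ elements, and the action set $\mathcal A$ has $A$ elements. At step $h\in\{0,\dots,H-1\}$, action $a$ earns a known reward $r_h(x,y,a)\in[0,r_{\max}]$. The next components are drawn independently as
$$x'\sim P^{\rm exo}_h(x,a),\qquad y'\sim p(y,a).$$
The row vectors $p(y,a)$ are known, and we call $(\mathcal Y,\mathcal A,p)$ the *endogenous system*. Write $J(\pi,M)$ for the expected return of $\pi$ in this MDP $M$, and set $v_{\max}=Hr_{\max}$.

The MDP is $\varepsilon_{air}$-AIR if $P_h^{\rm exo}(x,a)$ and $P_h^{\rm exo}(x,a')$ are always within total variation distance $\varepsilon_{air}$. The data consists of $N$ independent trajectories of an arbitrary data collection policy. Their exogenous states are $X_h^{(i)}$, with law $\mu_h$.

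Given features $\phi_h:\mathcal X\to\mathbb R^d$, we run FQI-AIR with the class $r_h(x,y,a)+\theta_{y,a}^\top\phi_h(x)$. Define the endogenous backup $G_{h,x}:\mathbb R^n\to\mathbb R^n$ by
$$G_{h,x}(c)_y=\max_a\{r_h(x,y,a)+p(y,a)\,c\}.$$
Since least squares is linear in its targets, the algorithm takes the following form. Set $c_{H-1}=0$. For $h=H-2,\dots,0$, set $c_h(x)=\Theta_h\phi_h(x)$, where $\Theta_h\in\mathbb R^{n\times d}$ is the minimum-norm minimizer of
$$\sum_{i=1}^N\Big\|\Theta\,\phi_h(X_h^{(i)})-G_{h+1,X_{h+1}^{(i)}}\big(c_{h+1}(X_{h+1}^{(i)})\big)\Big\|^2 .$$
The output policy is greedy for $r_h(x,y,a)+p(y,a)c_h(x)$. We average over the known endogenous transition, whereas Liu et al. sample it. The two versions coincide for deterministic systems. Unmarked norms are Euclidean norms and the corresponding operator norms.

## 3. Known Conditions for the Stability of FQI

Realizability alone does not make FQI stable. Divergence with off-policy data is classical (Baird, 1995; Tsitsiklis & Van Roy, 1996), and Wang, Foster, and Kakade (2021) prove exponential lower bounds with well-conditioned features. These constructions do not have the structure of FQI-AIR, in which the only approximated variable is sampled along its own trajectories.

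One line of work studies a fixed instance. Perdomo, Krishnamurthy, Bartlett, and Kakade (2022) characterize when linear FQI succeeds at policy evaluation. Lee and Lim (2026) analyze linear Q-learning through a joint spectral radius. The matrices in these criteria depend on the features and the data distribution. Our criterion is uniform over both.

Other work changes the algorithm or the representation. Van der Laan and Kallus (2025) reweight the regressions of a softened FQI by occupancy ratios. Liang, Cheng, Sinclair, and Du (2026) study exogenous MDPs with a tabular exogenous state and features of the endogenous state, under closure conditions on those features.

The closest results concern regression Monte Carlo. The recursion in Section 2 is a standard method for switching and storage problems (Carmona & Ludkovski, 2008; Belomestny, Kolodko, & Schoenmakers, 2010; Bayer et al., 2020). For optimal stopping, Tsitsiklis and Van Roy (1999, 2001) show that errors are not amplified. For a general system, the routine argument bounds a maximum of squared errors by their sum, which loses a factor of $\min\{n,A\}$ per step. For $n$ modes it asks for about $n^H$ trajectories. To our knowledge, the true base of the exponential has not been determined, nor have the systems for which it equals one.

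## 4. The Amplification Radius

In this section we define the radius, evaluate it for several systems, and relate it to familiar matrix quantities.

### 4.1 Formal Definition

A *rule* is a map $\sigma:\mathcal Y\to\mathcal A$. Let $P_\sigma$ be the stochastic matrix with rows $p(y,\sigma(y))$, and let $\mathcal P$ be the set of these matrices. Call a real square matrix $\Lambda$ *positive* if $w^\top\Lambda w>0$ for all $w\ne0$. It need not be symmetric.

**Definition 1 (Amplification Radius).** For a finite family $\mathcal P$ of square matrices and a positive $\Lambda$, let $\kappa_\Lambda$ be the smallest number such that
$$\sum_{t=0}^{T-1}w_t^\top\Lambda P_{t+1}w_{t+1}\;\le\;\kappa_\Lambda\sum_{t=0}^{T}w_t^\top\Lambda w_t\tag{1}$$
for all $T\ge1$, all vectors $w_t$, and all $P_t\in\mathcal P$. The amplification radius is $\kappa=\kappa(\mathcal P)=\inf_\Lambda\kappa_\Lambda$.

Inequality (1) extends to $P_t\in\operatorname{conv}\mathcal P$, because it is affine in each $P_t$. For an endogenous system, taking every $w_t=\mathbf 1$ shows that $\kappa\ge1$.

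The definition reflects how regression acts. An error $w_{t+1}$ is backed up to $P_{t+1}w_{t+1}$, and only the part that correlates with the newly fitted error $w_t$ survives. That same $w_t$ must then serve as the input to the next backup.

### 4.2 How Large Is the Radius?

We consider three kinds of system.

- In *$n$-mode switching*, $\mathcal A=\mathcal Y$ and action $a$ moves the system to state $a$.
- In a *pipeline of length $T$*, the endogenous state lists the last $T$ actions, as with orders that have a lead time.
- A deterministic system *allows waiting* if every state has an action that leaves it unchanged. Its graph has an edge $y\to y'$, for $y'\neq y$, when some action moves $y$ to $y'$.

**Theorem 1.** *Let $n,A\ge2$.*

*(a) Every system with $n$ endogenous states satisfies*
$$\kappa\le\frac12\left(1+\sqrt{\frac{2\lfloor n^2/4\rfloor}{n}}\right),$$
*with equality for $n$-mode switching.*

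*(b) Every system with $A$ actions satisfies $\kappa\le\sqrt A$. The pipeline of length $T$ has $\kappa\ge\frac{T}{T+1}2^{-1/T}\sqrt A$.*

*(c) A deterministic system that allows waiting has $\kappa>1$ if and only if its graph has a directed cycle from which at least three states, counting those on the cycle, are reachable.*

The table gives the values for switching, with the meanings established in Sections 5 and 6.

| Modes $n$ | Radius $\kappa$ | Base of the sample complexity, $\kappa^2$ | Critical discount, $1/\kappa$ |
|---|---|---|---|
| 2 | 1 | 1 | 1 |
| 3 | 1.077 | 1.161 | 0.928 |
| 4 | 1.207 | 1.457 | 0.828 |
| 8 | 1.5 | 2.25 | 0.667 |

Part (c) separates the examples that motivated AIR. The secretary problem and optimal order execution have acyclic graphs, so $\kappa=1$. A trader who can buy and sell among three or more positions has $\kappa>1$. A plant that can be switched on and off has $\kappa=1$, but adding an option to close it permanently makes $\kappa>1$.

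### 4.3 Connections to the Literature on Joint Spectral Radii

The joint spectral radius of a family of stochastic matrices is always one, so it cannot detect the effect we study. A closer quantity is its ellipsoidal approximation, the infimum of $\max_{P\in\mathcal P}\|P\|$ over inner-product norms (Blondel, Nesterov, & Theys, 2005). This is the best rate that a one-step contraction argument in such a norm can give. It bounds $\kappa$ from above, but it lets each step use its own worst error direction.

For symmetric $\Lambda$, the number $\kappa_\Lambda$ is the supremum of the numerical radii of shifts with weights in $\mathcal P$. Our proofs borrow three ideas from neighboring areas. Summing a quadratic inequality over time with a multiplier is standard in robust control (Megretski & Rantzer, 1997). Reduction to irreducible blocks is standard for joint spectral radii (Jungers, 2009). Lemma 2(a) below is a weak form of the power inequality for the numerical radius (Pearcy, 1966).

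## 5. Offline Policy Optimization without Completeness

Following Liu et al., let $M_b$ be the MDP whose exogenous transition at step $h$ is the conditional law of $X_{h+1}$ given $X_h$ in the data, for every action. At states of probability zero, use the transition of one fixed action. If $\varepsilon_{air}=0$, then $M_b=M$. The optimal continuation values of $M_b$ are $c^*_{H-1}=0$ and
$$c_h^*(x)=\mathbb E\big[G_{h+1,X_{h+1}}(c^*_{h+1}(X_{h+1}))\mid X_h=x\big].$$
In place of the inherent Bellman error, we use the error in approximating these functions alone:
$$\varepsilon_*^2=\max_h\min_{\Theta}\ \mathbb E_{x\sim\mu_h}\|c_h^*(x)-\Theta\phi_h(x)\|^2 .$$
The problem is *realizable* if $\varepsilon_*=0$.

**Theorem 2.** *There is a constant $C$, depending only on the endogenous system, such that the output $\pi$ of FQI-AIR satisfies*
$$\mathbb E\big[J(\pi^*_M,M)-J(\pi,M)\big]\le 2v_{\max}H\varepsilon_{air}+C\,H^{2n}\kappa^H\left(\varepsilon_*+v_{\max}\sqrt{\frac dN}\right).$$

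The theorem needs no bound on the features or on their conditioning, and the same trajectories are reused at every step. The proof, given in the appendix, applies (1) along each logged trajectory and combines the result with the normal equations of all the regressions. We have not optimized the polynomial factor. The exponential factor cannot be improved for any system.

**Theorem 3.** *Fix an endogenous system and a number $\lambda$ with $1<\lambda<\kappa$. There are constants $\delta_0>0$ and $N_0$, an action-independent exogenous chain, and at most $n+1$ time-independent orthonormal features with the following property. Whenever $N_0\le N\le\lambda^{2H}$, there are rewards in $[0,1]$ and an initial endogenous state for which the problem is realizable and*
$$\mathbb E\big[J(\pi^*_M,M)-J(\pi,M)\big]\ge\delta_0 .$$

The hard problem comes from convex duality. If no $\Lambda$ satisfies (1) with a small constant, then there is a cycle of vectors that regression multiplies by exactly $\lambda$. We use this cycle as a periodic exogenous signal, and use its vectors as the features. Sampling noise supplies the initial error. On the event where the algorithm fails, its estimates stay within $1/2$ of the truth and inside the range of possible returns, so clipping them to that range does not help.

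Let $N^*(H)$ be the smallest sample size from which onward FQI-AIR has expected loss at most $1/H$ on every realizable $0$-AIR problem with the given endogenous system, $r_{\max}=1$ and $d\le n+1$. The two theorems immediately give the following.

**Corollary 1.** *For every endogenous system, $\lim_{H\to\infty}N^*(H)^{1/H}=\kappa^2$. Moreover, $N^*(H)$ is polynomially bounded if and only if $\kappa=1$.*

By Theorem 1(b), the base $\kappa^2$ can be arbitrarily close to $A$. This is the base in the lower bound of Xiao, Lee, Dai, Schuurmans, and Szepesvári (2021) for unrestricted MDPs, one of the bounds that AIR was introduced to avoid. Without completeness, FQI-AIR can pay that price even when AIR holds exactly.

## 6. The Critical Discount Factor

The radius also determines when the stationary iteration converges. Suppose the exogenous chain is action-independent and has stationary law $\mu$. Suppose the rewards and features do not depend on time, and let $\gamma\in(0,1)$. Let $\Pi$ be the projection of $L^2(\mu;\mathbb R^n)$ onto the functions $\Theta\phi$. With unlimited data, FQI-AIR iterates the map
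$$Fc=\Pi\,\mathbb E\big[\gamma\,G_{X'}(c(X'))\mid X=\cdot\,\big].$$
The optimal continuation value $c^*$ is the fixed point of the same map without $\Pi$.

**Theorem 4.** *(a) If $\gamma\kappa<1$, then for every exogenous chain, reward and feature map, $F$ has a unique fixed point $c_\infty$. The iterates converge to it geometrically from any start, and*
$$\|c_\infty-c^*\|_\mu\le C\,\|\Pi c^*-c^*\|_\mu ,$$
*where $C$ depends only on $\gamma$ and the endogenous system.*

*(b) If $\gamma\kappa>1$, there is a realizable problem for which $F$ has infinitely many fixed points. There is another for which $c^*$ is an unstable fixed point.*

Tsitsiklis and Van Roy (1999) proved that, for optimal stopping, the projected iteration converges for all features and all $\gamma<1$. Theorem 4 shows that this conclusion holds for exactly those systems with $\kappa=1$.

## 7. Conclusion

We asked when FQI-AIR can do without Bellman completeness. With linear features of the exogenous state and a tabular endogenous state, the amplification radius answers this question. It gives the exponent of the worst-case sample complexity, the boundary of polynomial sample complexity, and the critical discount factor.

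We have not determined the best polynomial factor, or the behavior at $\gamma\kappa=1$. Our analysis also does not cover neural networks, weights shared across endogenous states, or endogenous transitions that depend on the exogenous state.

## Appendix A. Theoretical Analysis

We prove five lemmas and then the four theorems. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the endogenous system. We write $\mathbf e_y$ for a standard basis vector.

**Lemma 1.** *Let $G=G_{h,x}$. For all $u,u'\in\mathbb R^n$ there is $P\in\operatorname{conv}\mathcal P$ with $G(u)-G(u')=P(u-u')$. In particular, $G$ is $\sqrt n$-Lipschitz.*

*Proof.* Let $a$ and $a'$ be greedy at $y$ for $u$ and $u'$, respectively. Entry $y$ of $G(u)-G(u')$ lies between $p(y,a')(u-u')$ and $p(y,a)(u-u')$, so a mixture of these two rows produces it. Making these mixtures independently across $y$ gives a mixture of rules. Finally, a stochastic matrix has operator norm at most $\sqrt n$. ∎

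A positive $\Lambda$ defines an inner-product norm $\|w\|_\Lambda=(w^\top\Lambda w)^{1/2}$. We use the same symbol for the induced operator norm.

**Lemma 2.** *(a) For $P_1,\dots,P_T\in\mathcal P$, we have $\kappa_\Lambda\ge\frac T{T+1}\|P_1\cdots P_T\|_\Lambda^{1/T}$.*

*(b) If $I,P\in\mathcal P$ and $\rho=\|P\|_\Lambda>1$, then $\kappa_\Lambda\ge(\rho+1/\rho)/2$.*

*Proof.* (a) We may assume the product is nonzero. Let $u_T$ be a unit vector at which it attains its norm, and set $u_t=P_{t+1}u_{t+1}$. Inequality (1) with $w_t=u_t/\|u_t\|_\Lambda$ reads
$$\sum_{t<T}\frac{\|u_t\|_\Lambda}{\|u_{t+1}\|_\Lambda}\le\kappa_\Lambda(T+1).$$
Now apply the AM–GM inequality.

(b) Take unit vectors $u,w$ with $Pu=\rho w$, and let $s=1/\rho$. Apply (1) to longer and longer truncations of
$$\dots,\,s^2w,\,sw,\,w,\,u,\,su,\,s^2u,\,\dots$$
with $P$ between $w$ and $u$, and $I$ elsewhere. In the limit,
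$$\rho+\frac{2s}{1-s^2}\le\frac{2\kappa_\Lambda}{1-s^2},$$
which rearranges to the claim. ∎

**Lemma 3.** *(a) If a finite family of matrices is block triangular in some basis, its radius is the largest radius of its families of diagonal blocks.*

*(b) For each $\delta\in(0,1]$ there is a positive $\Lambda$ with $\kappa_\Lambda\le\kappa+\delta$, with $w^\top\Lambda w\ge\|w\|^2$ for all $w$, and with $\|\Lambda\|\le C\delta^{-2(n-1)}$.*

*Proof.* (a) The radius is unchanged by a change of basis. It cannot increase on restriction to a common invariant subspace, since we may restrict the bilinear form $\Lambda$.

The radius is also unchanged by transposition. With $z_t=\Lambda^\top w_t$,
$$w_t^\top\Lambda P_{t+1}w_{t+1}=z_{t+1}^\top\Lambda^{-1}P_{t+1}^\top z_t,\qquad w_t^\top\Lambda w_t=z_t^\top\Lambda^{-1}z_t .$$
Reading sequences backward therefore gives $\kappa_{\Lambda^{-1}}(\mathcal P^\top)=\kappa_\Lambda(\mathcal P)$. Any diagonal block is reached by restricting, transposing, restricting and transposing again. So its radius is at most $\kappa$.

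For the other direction, suppose the family is upper triangular with $k$ blocks. Choose a positive $\Lambda_j$ for block $j$, and let $\Lambda_\oplus$ be their direct sum. For $\eta\in(0,1]$, let $D$ multiply block $j$ by $\eta^{j-1}$. The matrices $D^{-1}PD$ have the same diagonal blocks as before, and their other blocks are $O(\eta)$. Hence $\Lambda=D^{-1}\Lambda_\oplus D^{-1}$ satisfies
$$\kappa_\Lambda\le\max_j\kappa_{\Lambda_j}+C\eta,\qquad w^\top\Lambda w\ge c\|w\|^2,\qquad\|\Lambda\|\le C\eta^{-2(k-1)},\tag{2}$$
with constants that depend on the $\Lambda_j$ but not on $\eta$. Let $\eta\to0$, and then optimize the $\Lambda_j$.

(b) A maximal chain of common invariant subspaces makes $\mathcal P$ block triangular with irreducible diagonal families. By (a), (2) and rescaling, it suffices to show that an irreducible family attains the infimum in Definition 1.

This is clear if all its matrices vanish. Otherwise, normalize a minimizing sequence to have norm one, and take a limit point $\Lambda\ne0$. Then $w^\top\Lambda w\ge0$ for all $w$, and (1) holds for $\Lambda$ with the radius of the family as its constant. Consider the subspace
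$$K=\{u:u^\top\Lambda u=0\}=\ker(\Lambda+\Lambda^\top).$$
For $u\in K$, apply (1) to the pairs $(w,su)$ with $s\in\mathbb R$. The right side does not depend on $s$, so $w^\top\Lambda Pu=0$ for every $w$. Thus $\Lambda Pu=0$, which implies $Pu\in K$. So $K$ is invariant.

If $K$ were the whole space, $\Lambda$ would vanish on the range of every $P$. These ranges span a nonzero invariant subspace, hence the whole space, and this contradicts $\Lambda\ne0$. Therefore $K=\{0\}$ and $\Lambda$ is positive. ∎

**Lemma 4 (Stability).** *On any probability space, let $u_h$ and $b_h$, for $0\le h<H$, be square-integrable random vectors, and let $u_H=0$. Let $P_1,\dots,P_H$ be random elements of $\operatorname{conv}\mathcal P$. Suppose that*
$$\mathbb E\big[(P_{h+1}u_{h+1}+b_h-u_h)\,u_h^\top\big]=0\qquad(0\le h<H).\tag{3}$$
*Then*
$$\Big(\sum_h\mathbb E\|u_h\|^2\Big)^{1/2}\le CH^{2n-1}\kappa^H\Big(\sum_h\mathbb E\|b_h\|^2\Big)^{1/2}.$$

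*Proof.* Take $\Lambda$ from Lemma 3(b) with $\delta=1/H$. Set
$$\lambda=\kappa+2/H,\qquad w_h=\lambda^hu_h,\qquad W=\sum_h\mathbb E\,w_h^\top\Lambda w_h,\qquad B^2=\sum_h\mathbb E\|b_h\|^2 .$$
Multiply (3) by $\lambda^{2h}\Lambda$, take traces, and sum over $h$. This gives
$$W=\frac1\lambda\,\mathbb E\sum_hw_h^\top\Lambda P_{h+1}w_{h+1}+\sum_h\lambda^h\,\mathbb E\,w_h^\top\Lambda b_h\le\frac{\kappa_\Lambda}\lambda W+\|\Lambda\|\lambda^{H-1}\sqrt W\,B .$$
Here we applied (1) at each sample point, and used Cauchy–Schwarz on the second sum.

Since $1-\kappa_\Lambda/\lambda\ge1/(H\lambda)$, we obtain $\sqrt W\le H\|\Lambda\|\lambda^HB$. The claim follows from $\lambda^H\le e^2\kappa^H$ and $W\ge\sum_h\mathbb E\|u_h\|^2$. ∎

**Lemma 5 (Amplifying Cycle).** *For each $0<\lambda<\kappa$ there are an integer $m$, vectors $w_x$ that are not all zero, and matrices $P_x=P_{\sigma_x}\in\mathcal P$, indexed by $x\in\mathbb Z_m$, such that*
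$$\sum_xP_{x+1}w_{x+1}w_x^\top=\lambda\sum_xw_xw_x^\top,\qquad\sum_xw_x=\sum_xP_xw_x=0 .\tag{4}$$

*Proof.* Fix $T$ with $(1-1/T)\kappa>\lambda$. Consider the compact set of matrices
$$Z=\sum_{t=1}^{T-1}P_{t+1}w_{t+1}w_t^\top-\lambda\sum_{t=1}^Tw_tw_t^\top,\qquad\text{where }\sum_{t=1}^T\|w_t\|^2=1\text{ and }P_1,\dots,P_T\in\mathcal P .$$
Suppose that $0$ is outside its convex hull. Then some matrix $\Lambda$ has $\operatorname{tr}(\Lambda Z)<0$ for all such $Z$. Sequences with one nonzero term show that $\Lambda$ is positive. Moreover, (1) holds with constant $\lambda$ for all sequences of $T$ terms.

Take any finite sequence, pad it with zeros, and cut it into consecutive windows of $T$ terms. Sum the inequalities for the windows, and average over the $T$ possible offsets. Each adjacent pair is separated by exactly one offset, so $(1-1/T)\kappa_\Lambda\le\lambda$. This contradicts the choice of $T$.

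Hence $0=\sum_j\alpha_jZ_j$ for a finite convex combination. Scale the $j$th sequence by $\sqrt{\alpha_j}$. Arrange these sequences and their negatives around a cycle, keeping their matrices, with a zero vector after each sequence. The first identity in (4) is $2\sum_j\alpha_jZ_j=0$. The other two hold because each sequence cancels its negative. ∎

Give $\mathbb Z_m$ the uniform law. Let $\phi$ be an orthonormal basis for the span of the constant function and the coordinates of $x\mapsto w_x$, so that $d\le n+1$. Let $\Pi$ be the projection onto $\mathcal V=\{\Theta\phi:\Theta\in\mathbb R^{n\times d}\}$. Define a linear map on $\mathcal V$ by
$$Lu=\Pi\big[x\mapsto P_{x+1}u(x+1)\big].$$
Then (4) says that $Lw=\lambda w$. We use this construction in Theorems 3 and 4.

### Proof of Theorem 1

**(a)** Let $\rho=(2\lfloor n^2/4\rfloor/n)^{1/2}\ge1$. The constant vectors form an invariant line, whose block has radius one. By Lemma 3(a), it remains to study the quotient by this line, which we identify with the zero-sum vectors.

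Take $\Lambda=I$ on this space. Let $\alpha(w)$ be the sum of the positive entries of $w$, and let $\beta(w)=\max_yw_y-\min_yw_y$. For zero-sum $w,u$ and stochastic $P$,
$$2w^\top Pu\le2\alpha(w)\beta(u)\le\frac2\rho\,\alpha(w)^2+\frac\rho2\,\beta(u)^2 .$$
We can write $\alpha(w)=f^\top w$ and $\beta(w)=g^\top w$, where
$$f=\mathbf 1_S-\tfrac{|S|}n\mathbf 1,\qquad g=\mathbf e_i-\mathbf e_j$$
for suitable $S,i,j$. These vectors satisfy $\|f\|^2\le\rho^2/2$, $\|g\|^2\le2$ and $|f^\top g|\le1$. The Gram matrix of $\sqrt{2/\rho}\,f$ and $\sqrt{\rho/2}\,g$ therefore has norm at most $\rho+1$, and so
$$\frac2\rho\,\alpha(w)^2+\frac\rho2\,\beta(w)^2\le(\rho+1)\|w\|^2 .$$
Summing along a sequence gives (1) with constant $(\rho+1)/2$.

For switching, $\mathcal P$ is invariant under conjugation by permutation matrices. With a fixed constant, (1) is linear in $\Lambda$, so averaging $\Lambda$ over these conjugations does not increase $\kappa_\Lambda$. The average commutes with all permutations. It is therefore a multiple of $I$ on the zero-sum vectors, and $\Lambda=I$ is optimal there.

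Now take $|S|=\lfloor n/2\rfloor$, $i\in S$ and $j\notin S$. Let $P$ send $S$ to $i$ and all other states to $j$. For zero-sum $w$, we have $w^\top Pw=(f^\top w)(g^\top w)$. At the unit vector bisecting $f$ and $g$, this equals
$$\tfrac12\big(\|f\|\|g\|+f^\top g\big)=\tfrac12(\rho+1).$$
Long constant sequences in (1) give the lower bound.

**(b)** Let $0<\lambda<\kappa$ and take the cycle of Lemma 5. Choose $y$ to maximize $s_y=\sum_x(w_x)_y^2$, so that $s_y>0$. By Jensen's inequality,
$$\sum_x(P_xw_x)_y^2\le\sum_a\sum_x\big(p(y,a)w_x\big)^2\le As_y .$$
The $(y,y)$ entry of (4) and Cauchy–Schwarz give $\lambda s_y\le\sqrt A\,s_y$. Hence $\kappa\le\sqrt A$.

In the pipeline, action $a$ moves $(y_1,\dots,y_T)$ to $(y_2,\dots,y_T,a)$. Given a positive $\Lambda$, choose a word $y$ with $\Lambda_{yy}\le A^{-T}\operatorname{tr}\Lambda$. The matrix of the constant rule $a$ maps the indicator of words ending in $(s,a)$ to the indicator of words ending in $s$. So $T-1$ constant rules map $\mathbf e_y$ to the indicator of words ending in $y_1$. One more rule can map this to any chosen $z\in\{0,1\}^{\mathcal Y}$.

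For uniformly random $z$,
$$\mathbb E\,z^\top\Lambda z=\tfrac14\big(\mathbf 1^\top\Lambda\mathbf 1+\operatorname{tr}\Lambda\big)\ge\tfrac14\operatorname{tr}\Lambda .$$
Thus some product of $T$ matrices has $\Lambda$-norm at least $A^{T/2}/2$. Lemma 2(a) gives the claim.

**(c)** Suppose there is no such cycle. Then every strongly connected component is either a single state or a pair with no outgoing edge. Ordering the components makes $\mathcal P$ block triangular. The scalar blocks have entries in $\{0,1\}$, so their radius is at most one. The $2\times2$ blocks are stochastic, so their radius is one by part (a). Lemma 3(a) gives $\kappa=1$.

Conversely, suppose there is such a cycle. Then there are distinct states $1,2,3$ such that $1\to2$ lies on a simple cycle and $2\to3$ is an edge. Let $[i\to j]$ denote the map that sends $i$ to $j$ and fixes every other state. Since waiting is allowed, $[1\to2]$ and $[2\to3]$ are given by rules.

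The map $[2\to1]$ is a composition of at most $n$ rules. Indeed, let the cycle have length $\ell$. Advance all its states $\ell-1$ times, and then advance them once more while waiting at state $1$. States off the cycle wait throughout.

The matrices of these three maps preserve the vectors supported on $\{1,2,3\}$, and they fix $\mathbf 1_{\{1,2,3\}}$. On the quotient, use the coordinates $(s,t)=(u_2-u_1,u_3-u_2)$. The maps $[1\to2]$, $[2\to1]$ and $[2\to3]$ send $(s,t)$ to
$$(0,t),\qquad(0,s+t),\qquad(s+t,0),$$
respectively.

Assume that $\kappa=1$, and fix $\theta>1$. By Lemma 2(b), there is an inner-product norm in which every product of at most $n$ matrices from $\mathcal P$ has squared norm at most $\theta$. Let $Q$ be the square of the quotient norm, scaled so that $Q(0,1)=1$. The three maps give
$$\theta\,Q(1,-1)\ge1,\qquad\theta\,Q(1,1)\ge4,\qquad Q(1,0)\le\theta .$$
By the parallelogram law,
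$$5/\theta\le Q(1,1)+Q(1,-1)=2Q(1,0)+2\le2\theta+2 .$$
This is false for $\theta$ close to one. ∎

### Proof of Theorem 2

We first control the error on the data. Let $\bar c_h$ be the $L^2(\mu_h)$ projection of $c_h^*$ onto the functions $\Theta\phi_h$. View the $N$ trajectories as a probability space with the uniform law, and write $\|\cdot\|_N$ for its $L^2$ norm. Let $\hat\Pi_h$ be the projection, in this space, onto the span of the features $\phi_h(X_h)$. Define
$$u_h=(c_h-\bar c_h)(X_h),\qquad b_h=\hat\Pi_h\big[G_{h+1,X_{h+1}}(\bar c_{h+1}(X_{h+1}))-\bar c_h(X_h)\big],$$
with $u_{H-1}=b_{H-1}=0$.

By Lemma 1, the regression target at step $h$ equals $G_{h+1,X_{h+1}}(\bar c_{h+1}(X_{h+1}))+P_{h+1}u_{h+1}$, where $P_{h+1}\in\operatorname{conv}\mathcal P$ depends on the trajectory. Hence
$$u_h=\hat\Pi_h[P_{h+1}u_{h+1}]+b_h .$$
Since every coordinate of $u_h$ lies in the range of $\hat\Pi_h$, condition (3) holds on this probability space.

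The expression projected in $b_h$ is the sum of three terms:

- The term $G_{h+1,X_{h+1}}(\bar c_{h+1}(X_{h+1}))-G_{h+1,X_{h+1}}(c^*_{h+1}(X_{h+1}))$ has mean square at most $n\varepsilon_*^2$, by Lemma 1.
- The term $(c^*_h-\bar c_h)(X_h)$ has mean square at most $\varepsilon_*^2$.
- The noise is $\xi_h=G_{h+1,X_{h+1}}(c^*_{h+1}(X_{h+1}))-c^*_h(X_h)$.

Condition on $X_h^{(1)},\dots,X_h^{(N)}$. The vectors $\xi_h^{(i)}$ are then independent and centered, with $\|\xi_h^{(i)}\|^2\le nv_{\max}^2$. Also, $\hat\Pi_h$ is a fixed orthogonal projection with trace at most $d$. It follows that $\mathbb E\|\hat\Pi_h\xi_h\|_N^2\le nv_{\max}^2d/N$.

Write $\epsilon=\varepsilon_*+v_{\max}\sqrt{d/N}$. We have shown that $\mathbb E\|b_h\|_N^2\le C\epsilon^2$. Lemma 4, with the Cauchy–Schwarz and Jensen inequalities, now gives
$$\sum_h\mathbb E\|u_h\|_N\le CH^{2n}\kappa^H\epsilon .\tag{5}$$

Next we pass from the data to $\mu_h$. Let
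$$\ell_{h,y}(x)=\min\{v_{\max},\,|c_h(x)_y-c_h^*(x)_y|\}.$$
For $0<t<v_{\max}$, the set $\{\ell_{h,y}>t\}$ is a disjoint union of two open half-spaces in the fixed variable $(\phi_h(x),c_h^*(x)_y)\in\mathbb R^{d+1}$.

For a class of sets with VC dimension $V$, the expected largest difference between empirical and true probabilities is at most a universal constant times $\sqrt{V/N}$ (Vershynin, 2018, Theorem 8.3.23). Half-spaces in $\mathbb R^{d+1}$ have $V=d+2$. Integrating over $t$ gives
$$\mathbb E\int\ell_{h,y}\,d\mu_h\le\mathbb E\,\frac1N\sum_i\ell_{h,y}(X_h^{(i)})+Cv_{\max}\sqrt{\frac dN}\le\mathbb E\|u_h\|_N+C\epsilon .\tag{6}$$

Finally, we bound the loss. By telescoping the optimal value function, the loss of $\pi$ in $M_b$ is the expected sum of the optimal action-value gaps of the actions it takes. At exogenous state $x$, such a gap is at most $v_{\max}$. Because $\pi$ is greedy, it is also at most $2\|c_h(x)-c^*_h(x)\|_\infty$. So it is at most $2\sum_y\ell_{h,y}(x)$.

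In $M_b$, the state $X_h$ has law $\mu_h$ under every policy. Thus (5) and (6) bound the expected loss in $M_b$ by $CH^{2n}\kappa^H\epsilon$. With an exact endogenous model, Lemma 3 of Liu et al. (2023) states that
$$|J(\pi',M)-J(\pi',M_b)|\le v_{\max}H\varepsilon_{air}$$
for every policy $\pi'$. Applying this to $\pi$ and to $\pi^*_M$ completes the proof. ∎

### Proof of Theorem 3

Take the cycle, the features and the map $L$ constructed from Lemma 5. Constants in this proof may depend on this construction. They do not depend on $N$, on $H$, or on the small parameter $\eta$ below.

The exogenous state is $(x,\xi)$. The phase $x$ starts uniformly on $\mathbb Z_m$ and increases by one at each step. The sign $\xi$ is uniform on $\{\pm1\}$ and is redrawn independently at each step. The features depend only on $x$.

**Growing errors are visible to decisions.** Let $D=\dim\mathcal V$, and let $\varrho\ge\lambda$ be the spectral radius of $L$. By the Jordan form, there is an integer $q\geq0$ such that
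$$c\beta_l\le\|L^l\|\le C\beta_l,\qquad\text{where }\beta_l=(l+1)^q\varrho^l .$$
Split $\mathcal V=\mathcal V_+\oplus\mathcal V_0$ into the invariant subspaces for eigenvalues of modulus greater than one and at most one. Define the seminorm
$$s(u)=\max_{x,y,a,a'}\big(p(y,a)-p(y,a')\big)u(x).$$

We claim that $\max_{0\le j<D}s(L^ju)$ is a norm on $\mathcal V_+$. Suppose it vanishes at $u$. By the Cayley–Hamilton theorem, $s(L^ju)=0$ for all $j$, so all rules act identically along the orbit of $u$. Fix any $P\in\mathcal P$, and let $(Su)(x)=u(x+1)$. Then $L^ju=P^j(\Pi S)^ju$. This is bounded in $j$, since $P$ is stochastic and $\Pi S$ is nonexpansive. The only vector in $\mathcal V_+$ with a bounded orbit is zero, which proves the claim.

Let $0<\eta\le\lambda^{-D-2}$, and let $l$ be the largest integer with $\beta_l\le\eta\sqrt N$. For large $N$,
$$c\eta\sqrt N\le\beta_l\le\eta\sqrt N,\qquad l=O(\log N),\qquad l\le H-D-2,$$
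where the last inequality uses $N\le\lambda^{2H}$.

The finitely many functions $\Pi[\mathbf 1_{\{x=x_0\}}\mathbf e_{y_0}]$ span $\mathcal V$. So one of them, say $z$, satisfies $\|L^lz\|\ge c\beta_l$. The $\mathcal V_0$ component of $L^lz$ grows at most polynomially in $l$. By the claim, for large $N$ there are $k\in[l,l+D)$ and $x_1,y_1,a,a'$ such that
$$\big(p(y_1,a)-p(y_1,a')\big)(L^kz)(x_1)\ge c\beta_l .\tag{7}$$

**The rewards.** Start in endogenous state $y_1$, and let $\delta\in(0,1)$ be chosen below.

- At step $0$, action $a'$ earns $1$ and every other action earns $1-\delta$.
- At steps $1,\dots,k$, action $\sigma_x(y)$ earns $1$ and every other action earns $0$.
- At step $k+1$, every action earns $\frac12\big(1+\xi\,\mathbf 1_{\{x=x_0+1,\ y=y_0\}}\big)$.
- All later rewards are zero.

Then $c^*_h=(k-h+\frac12)\mathbf 1$ for $h\le k$, and $c_h^*=0$ afterward. The features span the constants, so the problem is realizable.

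**The behavior of FQI-AIR.** Let $u_h=c_h-c^*_h\in\mathcal V$. Let $\bar\xi$ be the average sign at step $k+1$ among the trajectories whose phase at step $k$ is $x_0$. Consider the event that $\sqrt N\bar\xi\in[1,2]$ and that every initial phase has empirical frequency within $N^{-1/3}$ of $1/m$. By Chebyshev's inequality and the central limit theorem, this event has probability at least some $p_0>0$ for large $N$. We work on this event.

Each empirical projection differs from $\Pi$ by $O(N^{-1/3})$, and it fits constants exactly. Hence
$$u_k=\tfrac12\bar\xi\,\big(z+O(N^{-1/3})\big).$$
Suppose that $1\le h\le k$ and that every entry of $u_h$ has absolute value less than $1/2$. Then $\sigma_x(y)$ is the unique greedy action at step $h$. It follows that $u_{h-1}=L_{h-1}u_h$, where $L_{h-1}$ is $L$ with the empirical projection in place of $\Pi$. In particular, $\|L_{h-1}-L\|\le CN^{-1/3}$.

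Let $K=C(k+1)^q$, so that $\|L^i\|\le K\varrho^i$ for $i\le k$. Expand a product of $i\le k$ of the perturbed maps in powers of the perturbations. Its distance from $L^i$ is at most
$$K\varrho^i\big((1+CKN^{-1/3})^k-1\big)=o(\beta_l),$$
because $k=O(\log N)$ and $k<l+D$. So, as long as the linear recursion is valid,
$$u_{k-i}=\tfrac12\bar\xi\,\big(L^iz+o(\beta_l)\big)\qquad\text{uniformly in }0\le i\le k.\tag{8}$$
For large $N$, the entries on the right are at most $C\beta_l/\sqrt N\le C\eta$ in absolute value. Fix $\eta$ so small that $C\eta<1/2$. Then (8) holds for all $i\le k$, by induction.

By (7) and (8), for large $N$,
$$\big(p(y_1,a)-p(y_1,a')\big)u_0(x_1)\ge c\eta .$$
Fix $\delta<c\eta$. When the initial phase is $x_1$, the learned policy prefers $a$ to $a'$. It therefore does not choose $a'$, and it loses at least $\delta$. The expected loss is at least $\delta_0=p_0\delta/m$. ∎

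### Proof of Theorem 4

**(a)** Take $f,f'\in L^2(\mu;\mathbb R^n)$ and a stationary path $X_0,\dots,X_k$. Set
$$u_h=\gamma^h\big(F^{k-h}f-F^{k-h}f'\big)(X_h)\qquad(0\le h\le k).$$
By Lemma 1 and the normal equations for $\Pi$, condition (3) holds with $H=k+1$, with $b_h=0$ for $h<k$, and with $b_k=u_k$. Lemma 4 gives
$$\|F^kf-F^kf'\|_\mu\le C(k+1)^{2n-1}(\gamma\kappa)^k\|f-f'\|_\mu .$$
So $F^k$ is a $\frac12$-contraction for some $k$ that depends only on $\gamma$ and the system. This proves existence and uniqueness of the fixed point, and the display gives geometric convergence.

The map $F$ is $\sqrt n$-Lipschitz, and $Fc^*=\Pi c^*$. Therefore
$$\|c_\infty-c^*\|_\mu\le2\|F^kc^*-c^*\|_\mu\le2\sum_{j<k}n^{j/2}\,\|\Pi c^*-c^*\|_\mu .$$

**(b)** Let $\lambda\in[1/\gamma,\kappa)$. Use the cycle and features from Lemma 5, with transitions $x\to x+1$. Give reward $1$ to action $\sigma_x(y)$ and reward $0$ to every other action. Then $c^*=\frac\gamma{1-\gamma}\mathbf 1$, which is realizable.

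For small $|s|$, the rewarded actions are greedy for $c^*+sw$. Hence
$$F(c^*+sw)=c^*+\gamma sLw=c^*+\gamma\lambda s\,w .$$
Taking $\lambda=1/\gamma$ gives a segment of fixed points. Taking $\lambda>1/\gamma$ makes $c^*$ unstable. ∎
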